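# The Size–Gap Trade-Off of Lower- and Upper-Bound Arithmetic Circuits for Bounded-Width Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When a logical constraint is too hard to compile exactly, a neuro-symbolic (NeSy) system can learn from two partial arithmetic circuits (ACs) that bound its probability from below and above. The guarantees of this approach depend on the gap between the bounds, but it was not known how large the circuits must be for that gap to be small. We determine this trade-off for CNF formulas with $n$ independently weighted boolean variables and clauses of fixed width $k\ge2$. For $2^{-n}\le\varepsilon\le1/25$, the worst-case size of a pair of d-DNNF circuits with additive gap $\varepsilon$ is
$$\exp\Big(\Theta_k\big(n^{1-1/k}\ln^{1/k}(1/\varepsilon)\big)\Big).$$
Partial compilation of such formulas is thus subexponential for all weights and every gap $2^{-o(n)}$. The lower bound is unconditional and holds for each of the two circuits separately. We also give a branching rule for which limited discrepancy search attains the bound up to a logarithmic factor in the exponent. Its circuits give accurate probabilities and gradients throughout a neighbourhood of the initial weights.

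## 1 Introduction

Many methods in neuro-symbolic AI (NeSy) train a model through the probability that a logical formula is satisfied [Manhaeve *et al.*, 2018; Xu *et al.*, 2018]. Computing this probability is a *Weighted Model Counting* (WMC) problem. Its gradient is usually obtained by compiling the formula into an *Arithmetic Circuit* (AC). However, exact compilation can require exponential size, even when all clauses have two literals [Bova *et al.*, 2014].

The `LUBAC` framework of Dierckx *et al.* [2025] stops the compiler early and keeps two circuits, one for some of the models and one for some of the non-models. Its authors bound the gradient error using the *gap* between the two resulting probabilities. They study the trade-off between size and gap, and the need to recompile during learning, only experimentally. This leaves three questions: (I) How large must the circuits be to reach a given gap? (II) Is either circuit cheaper than the other in the worst case? (III) How far can the weights move before a pair must be recompiled?

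We answer these questions for formulas with $n$ variables and clauses of fixed width $k$. First, we show that every such formula, under any independent weights, has a pair with gap $\varepsilon$ and size $\exp(O_k(A))$, where $A=n^{1-1/k}\ln^{1/k}(1/\varepsilon)$. No assumption is made on the treewidth or the number of clauses. For a constant gap, the size is $\exp(O(\sqrt n))$ at width two and $\exp(O(n^{2/3}))$ at width three.

Second, we prove that this is optimal for d-DNNF circuits, and that a single formula makes both circuits this large. Well below this size there may be almost no progress: a probability close to $1/2$ can be impossible to certify as being above $0.01$ or below $0.99$.

Finally, we show that *Limited Discrepancy Search* (LDS), the search strategy used by `LUBAC`, is nearly optimal once it is given a suitable branching rule. Keeping its circuits accurate under a weight change of squared Hellinger distance $R$ costs only $O(kR)$ additional discrepancies. This yields a convergence guarantee for learning the weights under the squared loss with a single compilation.

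## 2 Problem Setting & Related Work

**Queries.** A query is a *$k$-CNF* $F$ over $n$ boolean variables: a conjunction of clauses, each having at most $k$ literals on distinct variables. We assume $k\ge2$. Weights $w\in[0,1]^n$ make each variable $v$ true independently with probability $w_v$, and $P_w[F]$ is the probability that $F$ is satisfied. Let $p_v=\min(w_v,1-w_v)$. The *rare* value of $v$ is the one with probability $p_v$, with ties broken arbitrarily. The other value is *common*.

**Circuits.** A *DNNF* is a circuit of binary $\wedge$- and $\vee$-gates over literals and constants, in which the inputs of each $\wedge$-gate share no variable. It is a *d-DNNF* if the inputs of each $\vee$-gate also share no model [Darwiche and Marquis, 2002]. Replacing the gates by products and sums turns a d-DNNF into an AC for its probability.

A *pair* for $F$ consists of d-DNNFs $C^+\models F$ and $C^-\models\neg F$. Its size is the total number of gates, and it gives the bounds
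$$P^{lb}_w[F]=P_w[C^+],\qquad P^{ub}_w[F]=1-P_w[C^-].$$
Its *gap* $P^{ub}_w[F]-P^{lb}_w[F]$ is the weight of the assignments that neither circuit accepts. A *search tree* branches on one variable per node, without caching or decomposition. Any explored part of it gives a pair of proportional size.

**Parameters.** Throughout, $2^{-n}\le\varepsilon\le1/25$ and
$$\ell=\ln(1/\varepsilon),\qquad A=n^{1-1/k}\,\ell^{1/k}.$$
Hence $3<\ell\le A\le n$ and $A\ge\sqrt n$. We measure a change of weights by the summed squared Hellinger distance
$$H(w,w')=\sum_vH_v,\qquad H_v=\big(\sqrt{w_v}-\sqrt{w'_v}\big)^2+\big(\sqrt{1-w_v}-\sqrt{1-w'_v}\big)^2\le2 .$$

**Example 1.** *The following informal calculation explains the exponent. Let $F$ have a clause $\neg x_u\vee\neg x_v$ for each edge of a 3-regular graph, and let all weights be $q\le1/2$. A random assignment has about $nq$ true variables. Alternatively, inspecting about $q^{-2}$ disjoint clauses finds a false one, after meeting about $1/q$ true variables. The smaller of these two costs peaks at $q=n^{-1/2}$. The hardest weights thus lie between the uniform and the deterministic ones.*

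**Related Work.** Anytime bounds on a WMC are used in probabilistic databases [Olteanu *et al.*, 2010], in probabilistic logic programming [Vlasselaer *et al.*, 2015], and in the `Schlandals` solver, which relies on LDS [Harvey and Ginsberg, 1995; Dubray *et al.*, 2024]. For *uniform* weights and fixed $k$, search trees of size polynomial in $1/\varepsilon$ suffice [Ajtai and Wigderson, 1985; Trevisan, 2004]. We reuse the idea behind this result, which is that a long search is likely to falsify a clause.

Lower bounds for approximate compilation were proved by de Colnet and Mengel [2020] and by Leland and Choi [2025], for functions that are not given as bounded-width CNFs. The upper-bound circuit poses a particular difficulty, because $\neg F$ is a DNF and hence already a small DNNF. Unconditional d-DNNF lower bounds for DNFs are very recent [Mengel and Vinall-Smeeth, 2026; van Bremen and Pote, 2026] and concern exact representation. Ours allows approximation and has the optimal exponent.

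The exponent $1-1/k$ also arises in the communication complexity of set disjointness under product distributions, for two players [Babai *et al.*, 1986; Bottesch *et al.*, 2015; Hunter *et al.*, 2026] and for $k$ players [Dershowitz *et al.*, 2021]. These results concern one function under a fixed partition of its variables, and that function has a linear-size d-DNNF. Our upper bounds must handle every $k$-CNF, and our lower bounds must handle circuits that use many partitions. We credit the individual techniques where they are used.

## 3 Compiling Small Pairs of Circuits

This section gives two constructions. We first analyse LDS, and then remove a logarithmic factor by branching on groups of variables.

### 3.1 Limited Discrepancy Search

A *discrepancy* is a branch that gives a variable its rare value. LDS with limit $D$ explores the nodes of a search tree that are reached with at most $D$ discrepancies.

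Algorithm 1 defines our tree. It first assigns the nearly deterministic variables, which cause few discrepancies. It then resolves one clause at a time. Inside a clause, the order is set by budgets, as in the local-ratio method of Bar-Yehuda and Even [1985]. The budgets limit the harm that a variable can do if its weight later changes.

**Algorithm 1** Branching rule (ties are broken by index)

```
Require: a k-CNF F, weights w, a target gap ε
1: q ← 4(ℓ/n)^(1/k);  b_v ← p_v for every variable v
2: branch on every variable v with p_v ≤ q
3: while no clause is falsified and some clause c is not satisfied do
4:     while c is neither satisfied nor falsified do
5:         v ← the unassigned variable of c with least budget;  t ← b_v
6:         subtract t from the budget of every unassigned variable of c
7:         branch on v
```

**Theorem 1.** *Let $F$ be a $k$-CNF with weights $w$, let $R\ge0$, and let $D=\min\{n,\lceil105k(A+R)\rceil\}$. On the tree of Algorithm 1, LDS with limit $D$ visits at most $(n+1)(en/D)^D$ nodes. For every $w'$ with $H(w,w')\le R$, the resulting pair has gap at most $\varepsilon$ at $w'$, and*
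$$\left|\frac{\partial P_{w'}[F]}{\partial w'_v}-\frac{\partial P^{b}_{w'}[F]}{\partial w'_v}\right|\le\varepsilon\qquad\text{for every variable }v\text{ and }b\in\{lb,ub\}.$$

(Proof in Appendix A.)

**Example 2.** *Let $k=3$ and $\varepsilon=n^{-10}$. One deterministic search with $\exp(O(n^{2/3}\ln^{4/3}n))$ nodes gives the probability and all its partial derivatives to within $n^{-10}$. It does so simultaneously for all weights within distance $n^{2/3}$ of the initial ones.*

### 3.2 Branching on Groups of Variables

A search tree pays a logarithmic price to locate each rare value. This can be avoided by asking whether a whole random group contains a rare value, an idea taken from the disjointness protocol of Håstad and Wigderson [2007]. A negative answer fixes many variables at once, and most clauses become satisfied long before their rare values have been located.

**Theorem 2.** *Every $k$-CNF, under any weights, has a pair with gap at most $\varepsilon$ and size $\exp(O(k^2A))$.*

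(Proof in Appendix B.)

The theorem also gives relative guarantees. For fixed $k$ and $\delta>0$, a gap of $\delta P_w[F]$ is reached with subexponential size whenever the semantic loss $-\ln P_w[F]$ is $o(n)$.

## 4 Limits of Lower- and Upper-Bound Circuits

This section shows that both constructions are optimal in their classes. It then describes what happens below the critical size.

### 4.1 Both Circuits Must Be Large

**Theorem 3.** *For every $k\ge2$ there is $\alpha>0$ such that the following holds for all sufficiently large $n$ and all $2^{-n}\le\varepsilon\le1/25$. There is a $k$-CNF $F$ with at most $n$ variables, $O_k(n)$ clauses, only negative literals and equal weights, for which:*

*(I) every DNNF $C^+\models F$ with $P_w[C^+]\ge P_w[F]-\varepsilon$ has size at least $e^{\alpha A}$;*

*(II) every d-DNNF $C^-\models\neg F$ with $P_w[C^-]\ge P_w[\neg F]-\varepsilon$ has size at least $e^{\alpha A}$;*

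*(III) every search tree with gap at most $\varepsilon$ has at least $e^{\alpha A\ln(en/A)}$ leaves.*

(Proof in Appendix C.)

Part (II) is the main step. A small d-DNNF splits its models into few product sets. We show that such a set tends to keep accepting an assignment when further clauses are falsified. An assignment with many false clauses would then be counted many times, which determinism forbids.

Theorems 2 and 3 answer questions (I) and (II) of the introduction.

**Corollary 1.** *For fixed $k\ge2$, large $n$ and $2^{-n}\le\varepsilon\le1/25$, the worst-case size of a smallest pair with gap $\varepsilon$, over weighted $k$-CNFs with at most $n$ variables, is*
$$\exp\Big(\Theta_k\big(n^{1-1/k}\ln^{1/k}(1/\varepsilon)\big)\Big).$$

Similarly, part (III) and Theorem 1 with $R=0$ show that LDS is worst-case optimal among search trees, up to a factor depending on $k$ in the exponent.

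### 4.2 Small Circuits Can Certify Almost Nothing

One might hope that a smaller pair still gives a coarse estimate. This is false in general.

**Theorem 4.** *For all $k\ge2$ and $y,\eta\in(0,1)$ there is $\alpha>0$ such that, for all sufficiently large $n$, some weighted $k$-CNF with at most $n$ variables has $|P_w[F]-y|\le\eta$, while every pair of size at most $\exp(\alpha n^{1-1/k})$ has*
$$P^{lb}_w[F]\le\eta\qquad\text{and}\qquad P^{ub}_w[F]\ge1-\eta .$$

(Proof in Appendix C.)

## 5 Learning without Recompilation

This section returns to question (III).

**The Cost of Moving Weights.** For fixed $k$, Theorem 1 covers a ball of radius $R$ with size $\exp(O((A+R)\ln n))$. This is optimal up to the logarithm.

**Corollary 2.** *For fixed $k$, large $n$ and $0\le R\le2n$, there is a weighted $k$-CNF with at most $n$ variables for which every pair with gap at most $\varepsilon$ on $\{w':H(w,w')\le R\}$ has size $\exp(\Omega_k(A+R))$.*

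(Proof in Appendix D.)

**Convergence of the Learning.** Consider $k$-CNF queries $F_i$ over the same $n$ variables, with targets $y_i\in[0,1]$. The exact loss $\mathcal L$ is the mean of $(y_i-P_w[F_i])^2$. The `LUBAC` loss $\tilde{\mathcal L}$ is the mean of $(y_i-P^b_w[F_i])^2$ over $i$ and $b\in\{lb,ub\}$. We parametrise the weights by $w_v=\sin^2\varphi_v$ and take gradients with respect to $\varphi$.

**Corollary 3.** *Let $8\cdot2^{-n/2}\le\eta\le1$. Compile each query once, at the initial weights, using Theorem 1 with $\varepsilon=\eta^2/64$ and $R=4/\eta^2$. Run gradient descent on $\tilde{\mathcal L}$ with step size $1/20$ until $\|\nabla\tilde{\mathcal L}\|_2<\eta$. This takes at most $40/\eta^2$ steps, all gaps stay at most $\varepsilon$, and the final point satisfies $\|\nabla\mathcal L\|_2\le2\eta$.*

(Proof in Appendix D.)

## 6 Conclusions

This work determined the worst-case trade-off between size and gap for lower- and upper-bound d-DNNF circuits on constraints of fixed width. Subexponential pairs exist for every gap $2^{-o(n)}$, and neither circuit can be made smaller in the worst case. LDS nearly attains the optimum while tolerating changes of the weights.

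The constants were not optimised, and Algorithm 1 remains to be evaluated in a solver. The upper bounds give no saving when an exponentially small gap is needed, as can happen for encodings with many auxiliary variables. The lower bounds do not apply to statistical estimates or to circuits with internal subtraction. Future work could study multi-valued variables and characterise the best pair for an individual formula.

## Appendix A: Proof of Theorem 1

A node is determined by its depth and the positions of the discrepancies on its path. LDS therefore visits at most $(n+1)\sum_{i\le D}\binom ni\le(n+1)(en/D)^D$ nodes. If $D=n$, the pair is exact, so assume $D<n$.

Draw an assignment from $w'$ and follow its path in the complete tree. Rare values and the numbers $p_v$ always refer to $w$. Let $Y$ be the number of discrepancies on the path, so that the gap at $w'$ is $\Pr[Y>D]$. We prove that, for any $R\ge H(w,w')$,
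$$\Pr[Y>93kA+18kR]\le2\varepsilon^2\le\varepsilon.\tag{1}$$

**Budgets.** Let $M$ be the sum of $p_v$ over the variables on the path. Line 2 contributes at most $nq=4A$. Call one execution of lines 5–7 a *step* with *amount* $t$. Budgets never become negative, a step removes at most $kt$ from their total, and the variable it branches on is left with budget zero. Hence
$$M\le4A+k\sum_{\text{steps}}t.\tag{2}$$

Call $v$ *damaged* if one of its values has, under $w'$, less than a quarter of its probability under $w$. Then $H_v\ge p_v/4$, so the damaged variables have total initial budget at most $4R$. The steps at which the current clause has an unassigned damaged variable therefore have total amount at most $4R$.

**Episodes.** Group the other steps by clause into *episodes*. Condition on the path up to the start of an episode. Let $f_1,\dots,f_r$ be the probabilities under $w'$ that the unassigned literals of its clause are false, where index 1 is branched on first. These variables are undamaged and were not assigned on line 2, so $f_i\ge p_i/4>q/4$. The episode falsifies its clause with probability
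$$\pi=\prod_if_i\ge f_1(q/4)^{k-1}=f_1\ell/A.$$

Let $T$ be the total amount of the episode. Its last variable pays for all its steps, so $T\le1/2$. If the first literal is true, then $T\le p_1\le4f_1$. Thus $\mathbb E[T]\le5f_1\le5\pi A/\ell$. With $\theta=\ell/(10A)$, and using $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E\big[e^{\theta T}\,\mathbf 1\{\text{the clause is not falsified}\}\big]\le1+2\theta\,\mathbb E[T]-\pi\le1.$$

The product of these random factors over successive episodes is a nonnegative supermartingale. By the maximal inequality, it ever reaches $e^{2\ell}$ with probability at most $\varepsilon^2$. Only the last episode can falsify its clause. So, except with probability $\varepsilon^2$, the episodes have total amount at most $2\ell/\theta+1/2\le21A$. In that case (2) gives $M\le23kA+4kR$.

**Discrepancies.** Let $p'_v$ be the probability of the rare value of $v$ under $w'$. Since $\sqrt{p'_v}\le\sqrt{p_v}+\sqrt{H_v}$, the sum $M'$ of $p'_v$ over the path is at most $2M+2R$. At each branch, $1+(e-1)p'_v\le e^{2p'_v}$, so $\mathbb E[e^{Y-2M'}]\le1$. Except with probability $\varepsilon^2$, we have
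$$Y\le2M'+2\ell\le4M+4R+2A.$$
Together with the bound on $M$, this proves (1).

**Gradients.** The tree does not depend on $R$, and $93kA+18k(R+2)\le D$. So the gap is at most $\varepsilon$ throughout distance $R+2$ of $w$.

The error of each bound is $P_{w'}[G]$, where $G$ is $F\wedge\neg C^+$ or $\neg F\wedge\neg C^-$. By multilinearity, its derivative in $w'_v$ is the difference between its values at $w'_v=1$ and at $w'_v=0$. Both weight vectors are within distance $R+2$ of $w$, so both values lie in $[0,\varepsilon]$. ∎

## Appendix B: Proof of Theorem 2

Let $q=(\ell/n)^{1/k}$, so that $nq=A$ and $q^{1-k}=A/\ell$. If $q>1/4$, the complete search tree has size $\exp(O(A))$. Assume $q\le1/4$.

We may also assume $p_v\ge1/n$ for all $v$, provided we reach gap $\varepsilon/4$. Indeed, raising smaller values of $p_v$ to $1/n$ divides the probability of any assignment by at most $(1-1/n)^{-n}\le4$.

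**Trees of tests.** A *test* on a set of variables asks either whether some variable in it is rare (2 outcomes), or how many are rare ($n+1$ outcomes). Its *cost* is the binary logarithm of its number of outcomes.

Consider a tree of tests in which each path costs at most $\beta$. By Kraft's inequality, it has at most $2^\beta$ leaves. The assignments reaching a given leaf are recognised by an ordered decision diagram of width at most $2^\beta$, which stores the running result of each test on the path. Different leaves have disjoint sets of assignments. Hence any union of leaves has a d-DNNF of size $O(n4^\beta)$.

It now suffices to give a randomised testing procedure that never outputs a wrong value of $F$, and that outputs a value at cost $O(k^2A)$ with probability at least $1-4\varepsilon^2\ge1-\varepsilon/4$. We can then fix its randomness by averaging and truncate the tree.

**Hidden coins.** Write $p_v=2^{-j_v}s_v$ with an integer $j_v\ge0$ and $s_v\in(1/4,1/2]$. Give $v$ a sequence of $j_v$ fair coins, followed by one coin with heads probability $s_v$. Let $v$ be rare exactly when all its coins show heads.

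A variable is *open* until its value is known. To *advance* it is to look at its next coin. For a fair coin we call this *thinning*: tails shows that $v$ is common, and heads doubles its conditional probability $\hat p_v$ of being rare. For the last coin we call it *reading*, as it reveals the value. Given the coins seen, the open variables are independent and have $\hat p_v\le1/2$. Each variable is advanced at most $J=\lfloor\log_2n\rfloor+1$ times.

A *round* advances a set of open variables. Its *work* is the number of variables read plus the number of thinned variables that are in fact rare. We first describe the procedure in rounds, and then implement rounds by tests.

**First stage.** In each round, thin all open variables with $\hat p_v<q$, until none is left. A variable with $p_v<q$ causes work only if it is rare, and it then causes $\lceil\log_2(q/p_v)\rceil$ units. The total work $W_1$ therefore satisfies
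$$\mathbb E[2^{W_1}]\le(1+2q)^n\le e^{2A}.$$
Thus $W_1\le6A$ except with probability $\varepsilon^2$. From now on, each value of an open variable has conditional probability at least $q$.

**Second stage.** A clause is *open* if the known values neither satisfy nor falsify it. Its *risk* is the conditional probability that it is false. Repeat the following *phase*.

1. If the known values falsify a clause or satisfy all clauses, output the value of $F$. Otherwise, give up if the accumulated risk is at least $2\ell$.
2. Greedily select open clauses with disjoint sets of open variables, adding their risks to the accumulated risk. Stop when the selection is maximal or the accumulated risk reaches $2\ell$.
3. In each round, advance all open variables of the selected clauses that are still open, until none of these clauses is open.

The accumulated risk never exceeds $2\ell+1$. A phase has at most $J$ rounds. A maximal selection advances a variable of every open clause, and a non-maximal one occurs at most once. So there are at most $kJ+1$ selections, and the two stages use at most $r_0=O(k\log^2n)$ rounds.

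The clauses selected in a phase use disjoint coins, so we can analyse them one after another. A clause of risk $\pi$ is true with probability $1-\pi\le e^{-\pi}$. Hence
$$\mathbb E\big[e^{\sum\pi}\,\mathbf 1\{\text{no selected clause is false}\}\big]\le1,$$
and the procedure gives up with probability at most $\varepsilon^2$.

**Work for one clause.** Condition on the past when a clause is selected. For each of its open variables $u$, let $f_u\ge q$ be the probability that its literal is false, so that $\pi=\prod_uf_u$. Since $\hat p_u\ge q$ and $s_u\le1/2$, round $j$ of the phase can occur only if $2^{1-j}\ge2q$.

For such $j$, the probability that the literal of $u$ is not shown true by its next $j-1$ coins (or all its coins, if fewer remain) is at most $f_u2^{1-j}/q$. Indeed, if the rare value falsifies the literal, this probability is at most $\max(f_u,2^{1-j})$. Otherwise $f_u\ge1/2$, and the bound is at least 1.

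A variable $v$ causes work only if all its remaining fair coins show heads. This has probability $\hat p_v/s_v\le4f_v$. By independence, and since $k\ge2$,
$$\Pr[v\text{ causes work in round }j]\le4\pi\,(2^{1-j}/q)^{k-1}\le8\pi\,(A/\ell)\,2^{-j}.$$

If the last work for the clause occurs in round $j$, its total work $W$ is at most $kj$. Therefore
$$\mathbb E\big[(3/2)^{W/k}\big]\le1+8k\pi(A/\ell)\sum_{j\ge1}(3/4)^j\le e^{24k\pi A/\ell}.$$

Multiplying over the selected clauses, the work $W_2$ of the second stage satisfies $\mathbb E[(3/2)^{W_2/k}e^{-24k(A/\ell)\sum\pi}]\le1$. As $\sum\pi\le3\ell$, Markov's inequality gives $W_2=O(k^2A)$ except with probability $\varepsilon^2$. Let $W_0=O(k^2A)$ be the resulting bound on $W_1+W_2$.

**Implementing a round.** Reading a variable is one test. Suppose a set $U$ is to be thinned. Given the assignment and the past, its rare variables show heads. Its common variables show tails independently, with probabilities $a_v=1/(2(1-\hat p_v))$. Here $a_v\le2/3$, because a variable with a fair coin left has $\hat p_v\le1/4$.

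Use one test to count the number $r$ of rare variables in $U$. Then draw random groups, putting each $v\in U$ in a group independently with probability $1-(1-a_v)^{1/(r+1)}$. Test groups until $r+1$ of them are *negative*, meaning that they contain no rare variable. Declare tails exactly for the variables in the negative groups.

Conditioning a group on being negative does not affect its common variables. Each common variable is thus declared tails independently with probability $a_v$, as required. Moreover, every value declared known follows from the test outcomes, so the output is never wrong.

Each group is negative with conditional probability at least $(1/3)^{r/(r+1)}\ge1/3$. If the work is at most $W_0$, at most $W_0+r_0$ groups are negative in the whole run. By the Chernoff bound, the probability that the work is at most $W_0$ and more than $6(W_0+r_0)+48\ell$ groups are tested is at most $\varepsilon^2$.

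Outside four events of probability at most $\varepsilon^2$ each, the procedure therefore answers at cost $O(k^2A+k\log^3n)=O(k^2A)$. ∎

## Appendix C: Proofs of Theorems 3 and 4

### C.1 From Circuits to Boxes

A *box* is a set of assignments that is a Cartesian product with respect to some partition of the variables into *parts*. Different boxes may use different partitions. The next lemma is a many-part version of the rectangle decomposition of Bova *et al.* [2016].

**Lemma 1.** *Let $2/n\le\gamma\le1$. The models of a DNNF with $s$ gates and $n$ variables are a union of $(O(ns))^{2/\gamma}$ boxes whose parts have size at most $\gamma n$. For a d-DNNF, the boxes are disjoint.*

*Proof.* Assume the circuit is satisfiable. Remove constants and smooth it, so that the inputs of each $\vee$-gate mention the same variables and the root mentions all variables. This preserves determinism and leaves $s'=O(ns)$ gates [Darwiche and Marquis, 2002].

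A *certificate* is a tree that contains the root, both inputs of each of its $\wedge$-gates, and one input of each of its $\vee$-gates. Its leaves spell a model. Every model has a certificate, and in a d-DNNF it has exactly one.

Process a certificate bottom-up. A gate *owns* the leaves below it that are not below a marked proper descendant. Mark the gate if it owns more than $\gamma n/2$ leaves. Then fewer than $2/\gamma$ gates are marked, and each owns at most $\gamma n$ leaves. Cutting at the marked gates splits the certificate into pieces, and the variables into parts of size at most $\gamma n$.

One marked gate lies below another exactly when its variable set is strictly contained in that of the other. The set of marked gates thus determines the parts and how the pieces are attached. Exchanging corresponding pieces between certificates with the same marked set gives another certificate with that marked set. The models associated with each marked set therefore form a box. There are at most $(s'+1)^{2/\gamma}$ such sets, and uniqueness of certificates gives disjointness. ∎

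### C.2 The Hard Formula

For every $\sigma>0$ there is a degree $d$ such that, for all large $N$, some $d$-regular graph on $[N]$ has all adjacency eigenvalues but the largest bounded by $\sigma d$ in absolute value [Alon, 2021]. Take the $n=kN$ variables $[k]\times[N]$. Each walk $u_1,\dots,u_k$ in the graph defines an *edge* $\{(1,u_1),\dots,(k,u_k)\}$. Every variable lies in $\Delta=d^{k-1}$ edges, and there are $m=N\Delta$ edges.

We identify an assignment with its set of true variables. The formula $F$ states that this set contains no edge. All weights equal $q$, and we write $P$ for $P_w$ and $\lambda=mq^k$. Decreasing events are positively correlated under a product distribution [Harris, 1960], so
$$P[F]\ge(1-q^k)^m.\tag{3}$$

Fix a partition with parts of size at most $\sigma N$. A list of $r$ edges is *scattered* if its $rk$ variables lie in $rk$ different parts. For a part $X$, let $X_i$ be its intersection with $\{i\}\times[N]$. By the eigenvalue bound, positions $i\ne j$ of a uniform edge lie in a common part with probability at most
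$$\sum_X\Big(\frac{|X_i||X_j|}{N^2}+\sigma\frac{\sqrt{|X_i||X_j|}}{N}\Big)\le2\sigma.$$
For positions in two independent uniform edges, this probability is at most $\sigma$. Hence
$$\Pr[r\text{ independent uniform edges are not scattered}]\le(rk)^2\sigma.\tag{4}$$

**Lemma 2.** *For all $k\ge2$, $\eta\in(0,1)$ and integers $J\ge1$, there are $\sigma,\alpha>0$ such that the following holds for large $N$ and $N^{-2/3}\le q\le\alpha$. Among circuits with at most $e^{\alpha qN}$ gates:*

*(a) every DNNF $C^+\models F$ has $P[C^+]\le e^{-qN/4}$;*

*(b) every d-DNNF $C^-\models\neg F$ has*
$$P[\neg F\wedge\neg C^-]\ge(1-\eta)\,P[F]\sum_{j=1}^J\frac{\lambda^j}{j!}.$$

The proof of (b) uses conditional information as in Bar-Yossef *et al.* [2004]. Comparing inputs with different numbers of intersections is an idea that also appears in Klauck [2010].

*Proof.* Set
$$\delta=\eta/8,\qquad T=\lceil1/\delta\rceil,\qquad\sigma=\frac{\delta}{(kJT)^2},\qquad\rho=\frac{\delta}{JTk^2\Delta}.$$
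Apply Lemma 1 with $\gamma=\sigma/k$, and let $K$ be the number of boxes. Since $\ln n=o(qN)$, we can choose $\alpha\le\rho/2$ so small that, for large $N$,
$$K\le e^{qN/4}\qquad\text{and}\qquad\tau:=\sqrt{\frac{2\ln(K+1)}{qn}}\le\frac{\delta}{kJT}.$$

**Part (a).** Consider a nonempty box of models of $F$, and let $Z$ be the set of variables that are false throughout it. Every scattered edge meets $Z$, since otherwise its variables could be made true separately in their parts. By (4), at least $m/2$ edges are scattered. So $|Z|\ge m/(2\Delta)=N/2$, and the box has weight at most $e^{-qN/2}$. Summing over the boxes gives (a).

**Part (b): contexts.** Fix $j\le J$. A *bundle* is a list of $j$ independent uniform edges, which we also view as their union. Let $x$ be drawn from $P[\,\cdot\mid F]$, and let $W$ be an independent bundle. We first show that
$$a:=\Pr[x\cup W\models C^-]\le5\delta.\tag{5}$$

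Generate $x$ as follows. Put each variable in a set $I$ independently with probability $\rho$. Keep each element of $I$ in $x$ independently with probability $p=q/\rho\le1/2$. Finally, condition on $x\models F$. As $F$ is decreasing, each variable still lies in $I$ with probability at most $\rho$.

Let $I^\circ$ be the union of the edges contained in $I$. The *context* is $\kappa=(I,\,x\cap I^\circ)$. Whether $x\models F$ depends only on the context. Given $\kappa$, the *free* variables $I\setminus I^\circ$ are therefore independent, and each is true with probability $p$.

The *label* of an assignment is the box of $C^-$ containing it, or $\bot$ if there is none. For a set $S$ of variables, let $Q_\kappa^S$ be the distribution of the label of $x\cup S$ given $\kappa$. Let $\Gamma(S)$ be the union of the edges meeting $S$. A variable $v$ is *clear* if $\Gamma(\{v\})\cap I=\emptyset$.

**One more variable barely changes the label.** Let $d_\kappa(S,v)$ be the total variation distance between $Q^S_\kappa$ and $Q_\kappa^{S\cup\{v\}}$. We claim that, for fixed $S$ and a uniform variable $v$ independent of $\kappa$,
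$$\mathbb E\big[\mathbf 1\{v\text{ is clear}\}\,d_\kappa(S,v)\big]\le\tau.\tag{6}$$

If $v$ is clear, adding it to $I$ leaves $I^\circ$ unchanged. This gives a context $\kappa+v$ in which $v$ is free, and $\Pr[\kappa+v]=\Pr[\kappa]\,\rho/(1-\rho)$. In that context, the label of $x\cup S$ has distribution $Q^S_\kappa$ given $v\notin x$, and $Q_\kappa^{S\cup\{v\}}$ given $v\in x$. By Pinsker's inequality, its mutual information with the value of $v$, in nats, is at least
$$2p(1-p)^2d_\kappa(S,v)^2\ge\tfrac p2\,d_\kappa(S,v)^2.$$

In any context the free variables are independent. Their mutual informations with the label therefore sum to at most its entropy, which is at most $\ln(K+1)$. The map $(\kappa,v)\mapsto(\kappa+v,v)$ is injective, so
$$\frac{\rho p}{2}\;\mathbb E_\kappa\sum_{v\text{ clear}}d_\kappa(S,v)^2\le\ln(K+1).$$
Since $\rho p=q$, the Cauchy–Schwarz inequality gives (6).

**Planting several bundles.** Draw independent bundles $W_1,\dots,W_T$, independently of $(I,x)$, and let $E$ be their union. Call the outcome *good* if, for each of the $jT$ planted edges $e$, the set $\Gamma(e)$ is disjoint from $I$ and from the other planted edges. Since $|\Gamma(e)|\le k^2\Delta$, the outcome fails to be good with probability at most
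$$JTk^2\Delta\rho+(JT)^2k^2\Delta/N\le2\delta$$
for large $N$.

Fix a good outcome of $\kappa$ and the bundles. All variables of $E$ are clear. Moreover, if $z\subseteq I\cup E$ agrees with $\kappa$ on $I^\circ$, then every edge contained in $z$ is planted. Indeed, such an edge that meets a planted edge $e$ lies in $\Gamma(e)\cap(I\cup E)=e$. Any other would lie in $x\cap I^\circ$, contradicting $x\models F$.

Say that a box $B$ *serves* $i$ if $Q_\kappa^{W_i}(B)>0$ and the list of all edges of the other bundles is scattered for the partition of $B$.

**A box serves at most one index.** Suppose that $B$ serves $i$ and $i'\ne i$. Then each of $W_i$ and $W_{i'}$ is scattered. Each of their $2j$ edges meets $k\ge2$ parts, and each part meets at most two of these edges. By Hall's theorem, we can assign distinct parts to these edges, with each edge meeting its part.

The box contains assignments $x\cup W_i$ and $x'\cup W_{i'}$, with $x$ and $x'$ consistent with $\kappa$. Form $z\in B$ by copying the second assignment on the parts assigned to the edges of $W_i$, and the first assignment elsewhere. Each edge of $W_i$ and $W_{i'}$ then has a false variable in its assigned part. The other planted edges are disjoint from $z$. Hence $z\models F$, contradicting $C^-\models\neg F$.

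**Summing over the boxes.** Given $\kappa$, the probability $Q_\kappa^S(B)$ is a product with one factor per part, and each factor depends only on the elements of $S$ in that part. If $B$ serves $i$, the variables of $E\setminus W_i$ lie in different parts. Therefore
$$\begin{aligned}Q^E_\kappa(B)&=Q^{W_i}_\kappa(B)\prod_{v\in E\setminus W_i}\frac{Q_\kappa^{W_i\cup\{v\}}(B)}{Q_\kappa^{W_i}(B)}\\&\ge Q^{W_i}_\kappa(B)-\sum_{v\in E\setminus W_i}\Big(Q_\kappa^{W_i}(B)-Q_\kappa^{W_i\cup\{v\}}(B)\Big)^+,\end{aligned}$$
using $\prod r_v\ge1-\sum(1-r_v)^+$ for $r_v\ge0$. The boxes are disjoint and each serves at most one index, so
$$1\ge\sum_{i=1}^T\Big(\sum_{B\text{ serves }i}Q_\kappa^{W_i}(B)-\sum_{v\in E\setminus W_i}d_\kappa(W_i,v)\Big).$$

Multiply by the indicator of a good outcome and take expectations. The label of $x\cup W_i$ is independent of the other bundles. By (4), the first inner sum therefore contributes at least $a-2\delta-\delta$. A uniform variable of a uniform edge is uniform, so by (6) the second contributes at most $kJT\tau\le\delta$. Hence $1\ge T(a-4\delta)$, which proves (5).

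**Returning to $P$.** With probability at least $1-7\delta\ge1-\eta$, the outcome is good and $z=x\cup W_1$ is rejected by $C^-$. The $j$ edges of $W_1$ are then disjoint from each other and from $x$, and they are exactly the edges contained in $z$. A given $z$ arises in this way from at most $j!$ choices of $(x,W_1)$, each of probability
$$\frac{P[x]}{P[F]\,m^j}=\frac{P[z]}{P[F]\,m^j}\Big(\frac{1-q}q\Big)^{kj}\le\frac{P[z]}{P[F]\,\lambda^j}.$$
So the assignments that falsify exactly $j$ clauses and are rejected by $C^-$ have weight at least $(1-\eta)P[F]\lambda^j/j!$. Summing over $j$ gives (b). ∎

### C.3 Proof of Theorem 3

Use Lemma 2 with $\eta=1/4$, $J=1$ and $N=\lfloor n/k\rfloor$. For a small constant $\alpha_0>0$ depending on $k$, put
$$\ell'=\min(\ell,\alpha_0n),\qquad\varepsilon'=e^{-\ell'},\qquad\lambda=\ell'/2,\qquad q=(\lambda/m)^{1/k}.$$
For large $n$, we have $\varepsilon\le\varepsilon'\le1/25$, $q\ge N^{-2/3}$ and $qN=\Theta_k(A)$. Choose $\alpha_0$ so small that Lemma 2 applies and $q\le1/(16\Delta)$. Then
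$$qN=\frac{\lambda}{\Delta q^{k-1}}\ge8\ell',\qquad\text{and by (3),}\qquad P[F]\ge e^{-1.1\lambda}=(\varepsilon')^{0.55}>4\varepsilon'.$$

By Lemma 2, a circuit $C^+$ with at most $e^{\alpha qN}$ gates has weight at most $\varepsilon'$, so it misses more than $\varepsilon$. A d-DNNF $C^-$ of that size misses at least $\frac34\lambda P[F]>\varepsilon$. This proves (I) and (II).

For (III), a leaf that implies $F$ sets a variable of every edge to false, so its depth is at least $m/\Delta=N$. Along a random path, successive branchings are true independently with probability $q$. By the Chernoff bound, the leaves of depth at least $N$ with fewer than $qN/2$ true variables have total weight at most $e^{-qN/8}\le\varepsilon'$.

The remaining leaves that imply $F$ must have total weight at least $2\varepsilon'$, and each has weight at most $q^{qN/2}$. Their number is therefore at least
$$\exp\big(\tfrac{qN}2\ln\tfrac1q-\ell'\big)=\exp\big(\Omega_k(A\ln(en/A))\big).\qquad∎$$

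### C.4 Proof of Theorem 4

Let $N=\lfloor n/k\rfloor$ and $\lambda=\ln(1/y)$. Choose $J$ with $\sum_{j>J}\lambda^j/j!\le\eta/4$, and apply Lemma 2 with $\eta/4$ in place of $\eta$ and $q=(\lambda/m)^{1/k}$. Then $q\to0$ and $qN=\Theta(n^{1-1/k})$.

By (3), $P[F]\ge y-o(1)$. For a pair of size at most $e^{\alpha qN}$, part (a) gives $P^{lb}[F]=o(1)$. Since $y(e^\lambda-1)=1-y$, part (b) gives
$$P[\neg F\wedge\neg C^-]\ge1-y-\eta/2-o(1).$$
Hence $P^{ub}[F]=P[F]+P[\neg F\wedge\neg C^-]\ge1-\eta$ for large $n$. Taking $C^-$ to be the constant false in the displayed inequality shows that $P[F]\le y+\eta$. ∎

## Appendix D: Proofs of Corollaries 2 and 3

**Corollary 2.** If $R\le A$, apply Theorem 3. Otherwise, take the formula of Theorem 3 for $n'=\lfloor R/2\rfloor$ variables and gap $2^{-n'}$. Every weight vector on these variables is within distance $2n'\le R$ of $w$. A pair with gap below 1 at every vector of 0/1 weights decides every assignment. It is therefore exact, and has size $\exp(\Omega_k(n'))$. ∎

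**Corollary 3.** Let $\psi=\bigotimes_v(\cos\varphi_v,\sin\varphi_v)$. For any event $G$, we have $P_w[G]=\|\Pi_G\psi\|^2$, where $\Pi_G$ projects onto the coordinates in $G$. Differentiating $\psi$ once in each parameter of a set $S$ gives a vector $\psi_S$, and these vectors are orthonormal. Along a unit direction $u$,
$$\psi'=\sum_vu_v\psi_{\{v\}},\qquad\psi''=-\psi+2\sum_{v<v'}u_vu_{v'}\psi_{\{v,v'\}}.$$
So $\|\psi'\|=1$ and $\|\psi''\|\le\sqrt3$, which gives
$$|P_w[G]'|\le2\sqrt{P_w[G]},\qquad|P_w[G]''|\le2+2\sqrt3<6.\tag{7}$$

Each squared error thus has second derivative at most $8+12=20$ in absolute value. A step with gradient $g$ therefore decreases $\tilde{\mathcal L}\in[0,1]$ by at least $\|g\|^2/40$. Every step taken has $\|g\|\ge\eta$, so there are at most $40/\eta^2$ steps. Their total length is
$$\sum\frac{\|g\|}{20}\le\sum\frac{\|g\|^2}{20\eta}\le\frac2\eta.$$
Since $H(w,w')\le\|\varphi-\varphi'\|^2$, all iterates stay within distance $R$ of the initial weights. By Theorem 1, all gaps stay at most $\varepsilon$.

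Finally, let $P$ be the exact probability of a query with target $y$, and let $P^b$ be one of its bounds. Up to sign, $P-P^b$ is the probability of an event of weight at most $\varepsilon$. By (7),
$$\begin{aligned}\big\|\nabla(y-P)^2-\nabla(y-P^b)^2\big\|&=\big\|2(P-P^b)\nabla P+2(P^b-y)\nabla(P-P^b)\big\|\\&\le4\varepsilon+4\sqrt\varepsilon\le\eta.\end{aligned}$$
Averaging over queries and bounds gives $\|\nabla\mathcal L\|\le\|\nabla\tilde{\mathcal L}\|+\eta\le2\eta$ at the final point. ∎
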